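# A DIRECT PROOF OF OPTIMALITY CONDITIONS FOR LINEAR-CONVEX PROBLEMS WITH MIXED CONSTRAINTS, AND A CORRECTION TO THEIR NECESSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Becerril and Hermosilla stated sufficient and necessary optimality conditions, with a costate of bounded variation, for control problems with affine dynamics, continuous convex data and mixed constraints. We prove their sufficiency theorem from a single identity, with three of its hypotheses removed. We show by counterexamples that their necessity theorem is false as stated, and we derive a corrected version from the same identity and the Hahn–Banach theorem. This version keeps their bound on the controls. It also assumes an admissible process with a uniform margin in the state variable, a pointwise Slater condition that includes the equality constraint, and lower semicontinuity of the induced state constraint. None of these three conditions can be omitted. The proofs use no duality theory for Bolza problems or integral functionals.

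**Keywords.** Convex optimal control, Mixed constraints, Optimality conditions, Slater condition

## 1. Introduction

Maximum Principles for problems with mixed constraints usually rest on a regularity hypothesis, such as the bounded slope condition of [4]. Without one, finitely additive multipliers may appear; see [2, 1]. For Linear-Convex problems, Becerril and Hermosilla [3] proposed conditions in normal form that involve only measurable multipliers and a costate of bounded variation. Their Theorem 2.1 says that these conditions are sufficient. Their Theorem 2.2 says that they are necessary under a Slater type hypothesis. (We quote [3] from its preprint version, which we have not compared with the journal text.)

The arguments in [3] pass to a Bolza problem over arcs of bounded variation, construct its dual, and invoke Rockafellar's duality theorem [15] and the characteristic method of Hermosilla and Wolenski [7]. The related theory of Pennanen and Perkkiö [10] rests on conjugacy formulas for integral functionals, of the kind studied in [13, 11].

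In this paper we write the dynamics as an integral equation in the space of continuous arcs. The Lagrange multiplier of that equation is a measure, and this measure is the differential of the costate. Fubini's theorem then gives an identity from which sufficiency can be read off. For necessity, the Hahn–Banach theorem supplies the measure, and testing the identity with cutoff functions gives the pointwise conditions. No dual problem, recession function or Hamiltonian inclusion is needed, and no result of [3] is used.

The outcome is different for the two theorems. We prove [3, Theorem 2.1] in full and under fewer hypotheses. We do not prove [3, Theorem 2.2] as stated, because it is false, for three independent reasons. We give a counterexample for each, and prove necessity under three qualification conditions, (Q1)–(Q3) below, that exclude them. The Lipschitz and growth conditions imposed on the cost in [3] turn out to be unnecessary. In particular, the original statement is correct when the Slater process starts at the prescribed initial point, there is no equality constraint, and the pure constraint sets are lower semicontinuous in time.

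The ingredients have classical sources. The sufficiency argument is Mangasarian's [9], with a Stieltjes integral. A multiplier of bounded variation for the integrated dynamics appears in Luenberger [8, Chapter 9], and Hager and Ianculescu [6] dualize the dynamics while keeping the other constraints explicit. The use of perturbations of the state to obtain a costate of bounded variation in convex problems goes back to Rockafellar [14]. Lemma 3.3 is a version of his subdifferential formula in [13], which we prove directly. Perkkiö [11] showed that lower semicontinuity is indispensable for that formula, and Example 5.3 is an instance of the same phenomenon.

Section 2 states the results. Section 3 contains the identity and the lemmas, and Section 4 proves the two theorems. Section 5 compares our hypotheses with those of [3] and presents the counterexamples.

## 2. Statement of the Problem and Main Results

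We consider the problem

$$
(\mathrm P_{\chi_0})\qquad
\begin{cases}
\text{Minimize} & J(x,u):=\displaystyle\int_0^1\ell_t(x(t),u(t))\,dt\\
\text{over} & (x,u)\in AC([0,1];\mathbb R^n)\times L^\infty([0,1];\mathbb R^m)\\
\text{subject to} & \dot x(t)=A_tx(t)+B_tu(t)+\varphi_t\ \text{ a.e.},\qquad x(0)=\chi_0,\\
& f_t(x(t),u(t))\le 0,\quad C_tx(t)+D_tu(t)=\zeta_t,\quad u(t)\in U_t\ \text{ a.e.},\\
& x(t)\in K_t\ \text{ for all } t\in[0,1].
\end{cases}
$$

A subscript $t$ indicates dependence on time. The functions $\ell_t,f_t$ are real-valued on $\mathbb R^{n+m}$, we have $\varphi_t\in\mathbb R^n$ and $\zeta_t\in\mathbb R^l$, and the matrices have the corresponding sizes. A pair in $AC\times L^\infty$ is a *process*. It is *admissible* if it meets all the constraints, and a *solution* if it also minimizes $J$ among admissible processes.

### 2.1. Standing assumptions

The following are assumed throughout.

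- **(A1)** $\ell,f,\varphi,\zeta$ are jointly continuous in their arguments.
- **(A2)** $A,B,C,D$ are continuous.
- **(A3)** $K$ and $U$ have closed graphs and nonempty convex values.
- **(A4)** $\ell_t$ and $f_t$ are convex for every $t$.

For necessity we also use the following assumption of [3].

- **(A5)** There is an upper semicontinuous $\psi:[0,1]\times\mathbb R^n\to\mathbb R$ such that $|u|\le\psi(t,x)$ whenever $x\in K_t$, $u\in U_t$ and $f_t(x,u)\le0$.

**Notation.** We write $\partial$, $N_S$ and $\operatorname{ri}$ for the subdifferential, normal cone and relative interior of convex analysis, and $M^*$ for the transpose of $M$. The space of continuous arcs in $\mathbb R^n$, with the supremum norm, is $\mathcal C_n$. A multifunction $\Gamma$ is *lower semicontinuous* if $\operatorname{dist}(y,\Gamma(t_k))\to0$ whenever $t_k\to t$ and $y\in\Gamma(t)$.

An arc $p\in BV_n$, that is, an arc of bounded variation, induces a Borel measure $dp$ on $[0,1]$, possibly with atoms at the endpoints. We have $p(t)=p(1)-dp((t,1])$ for all but countably many $t$. The Lebesgue decomposition of this measure is written

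$$dp=\dot p\,dt+\xi_p\,d\theta,$$

where $\theta$ is a finite nonnegative singular measure, which may depend on $p$. Nothing below depends on the choice of $\theta$. Integrals with no indicated domain are taken over $[0,1]$.

### 2.2. Main results

Define the convex sets

$$
\begin{aligned}
\Omega(t)&:=\{(x,u)\in K_t\times U_t:\ f_t(x,u)\le0,\ C_tx+D_tu=\zeta_t\},\\
\mathbf X(t)&:=\{x:\ (x,u)\in\Omega(t)\text{ for some }u\}.
\end{aligned}
$$

By *multipliers* for an admissible process $(x,u)$ we mean an arc $p\in BV_n$ and measurable functions $\mu:[0,1]\to[0,\infty)$ and $\lambda:[0,1]\to\mathbb R^l$ such that:

(i) $p(1)=0$;

(ii) $\mu(t)f_t(x(t),u(t))=0$ for a.e. $t$;

(iii) for a.e. $t$,

$$
\begin{pmatrix}\dot p(t)+A_t^*p(t)-C_t^*\lambda(t)\\ B_t^*p(t)-D_t^*\lambda(t)\end{pmatrix}
\in\partial\ell_t(x(t),u(t))+\mu(t)\partial f_t(x(t),u(t))+\begin{pmatrix}N_{K_t}(x(t))\\ N_{U_t}(u(t))\end{pmatrix};
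$$

(iv) $\xi_p(t)\in N_{\mathbf X(t)}(x(t))$ for $\theta$-a.e. $t$.

These are the optimality conditions of [3].

**Theorem 2.1.** *Under (A1)–(A4), every admissible process that has multipliers is a solution of $(\mathrm P_{\chi_0})$.*

**Remark 2.1.** In [3, Theorem 2.1] this conclusion is reached under three further hypotheses. The first is (A5). The second, (A6), asks for a constant $\kappa_0$ and a real function $\rho(t,z)$, with $\rho(\cdot,0)$ upper semicontinuous, such that $|x|\le\rho(t,z)$ whenever $(x,u)\in\Omega(t)$ and $\ell_t(x,u)-\langle z,u\rangle\le\kappa_0$. The third is

- **(H)** For a.e. $t$, some point of $\operatorname{ri}K_t\times\operatorname{ri}U_t$ satisfies $f_t<0$.

Our second result is the converse.

**Theorem 2.2.** *Assume (A1)–(A5) and the following.*

- **(Q1)** *There are an admissible process $(\bar x,\bar u)$ and $r>0$ such that, for a.e. $t$, $(\bar x(t)+a,\bar u(t))\in\Omega(t)$ whenever $|a|\le r$.*
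- **(Q2)** *For a.e. $t$, some $(y,v)\in\operatorname{ri}K_t\times\operatorname{ri}U_t$ satisfies $f_t(y,v)<0$ and $C_ty+D_tv=\zeta_t$.*
- **(Q3)** *$\mathbf X$ is lower semicontinuous.*

*Then every solution of $(\mathrm P_{\chi_0})$ has multipliers.*

Note that (Q1) forces $C\equiv0$. In [3, Theorem 2.2] the same conclusion is claimed under (A1)–(A6), (H), $C\equiv0$, a global Lipschitz condition on $\ell_t$ uniform in $t$, and the following hypothesis.

- **(H′)** There are a process $(\bar x,\bar u)$ satisfying the differential equation and a radius $r_0>e^{\|A\|_\infty}|\chi_0-\bar x(0)|$ such that $\operatorname{ess\,sup}_t f_t(\bar x(t),\bar u(t))<0$, $\mathbb B(\bar x(t),r_0)\subseteq K_t$ for all $t$, and $D_t\bar u(t)=\zeta_t$, $\bar u(t)\in U_t$ for a.e. $t$.

These hypotheses do not suffice.

**Proposition 2.3.** *For each of (Q1), (Q2), (Q3), there is a problem that satisfies the other two and all the hypotheses of [3, Theorem 2.2], and that has a solution without multipliers.*

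## 3. The Integrated Dynamics and its Lagrangian

Besides basic measure theory and finite-dimensional convex calculus, we use three textbook facts.

- **(T1)** *Hahn–Banach* [5, Chapter I]. An extended-real-valued convex function on a normed space that is finite at $0$ and bounded above near $0$ has a continuous linear subgradient at $0$.
- **(T2)** *Kuhn–Tucker* [12, Theorem 28.2]. Let $g,h:\mathbb R^k\to\mathbb R$ be convex, $e:\mathbb R^k\to\mathbb R^l$ affine and $S\subseteq\mathbb R^k$ convex. Suppose that $g\ge0$ on $S\cap\{h\le0,\ e=0\}$ and that $\operatorname{ri}S$ meets $\{h<0,\ e=0\}$. Then $g+\mu h+\langle\lambda,e\rangle\ge0$ on $S$ for some $\mu\ge0$ and $\lambda\in\mathbb R^l$.
- **(T3)** *Measurable selection* [16, Theorems 14.5 and 14.8]. Let $\Gamma$ be a multifunction from a Lebesgue measurable subset of $[0,1]$ to $\mathbb R^k$, with nonempty closed values and Lebesgue$\,\otimes\,$Borel measurable graph. Then $\Gamma$ has a sequence of measurable selections whose values are dense in $\Gamma(t)$ for every $t$.

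### 3.1. State constraints

We separate the dynamics from the pointwise constraints by introducing the convex set

$$\mathcal F:=\{(y,v)\in\mathcal C_n\times L^\infty([0,1];\mathbb R^m):\ (y(t),v(t))\in\Omega(t)\text{ a.e.}\}$$

and the affine map $R:\mathcal F\to\mathcal C_n$ given by

$$R(y,v)(t):=y(t)-\chi_0-\int_0^t\big(A_sy(s)+B_sv(s)+\varphi_s\big)\,ds .$$

The cost $J$ is finite and convex on $\mathcal F$.

**Lemma 3.1.** *If $(y,v)\in\mathcal F$, then $y(t)\in\mathbf X(t)\subseteq K_t$ for every $t$. Hence the admissible processes are exactly the zeros of $R$.*

*Proof.* Choose $t_k\to t$ with $(y(t_k),v(t_k))\in\Omega(t_k)$ and $|v(t_k)|\le\|v\|_\infty$. Along a subsequence, $v(t_k)$ converges to some $b$. The graph of $\Omega$ is closed by (A1)–(A3), so $(y(t),b)\in\Omega(t)$. □

### 3.2. The Lagrangian

For the rest of this section, fix an admissible process $(x,u)$ and an arc $p\in BV_n$ with $p(1)=0$. Put

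$$
\Delta_t(a,b):=\ell_t(a,b)-\ell_t(x(t),u(t))-\langle\dot p(t)+A_t^*p(t),\,a-x(t)\rangle-\langle B_t^*p(t),\,b-u(t)\rangle .
$$

This is a finite convex function of $(a,b)$ that vanishes at $(x(t),u(t))$. Both theorems will be proved through the minimum condition

$$\Delta_t\ge0\ \text{ on }\Omega(t)\qquad\text{for a.e. }t.\tag{M}$$

**Lemma 3.2.** *For every $(y,v)\in\mathcal F$,*

$$
J(y,v)-J(x,u)-\int\langle R(y,v),dp\rangle=\int\Delta_t(y(t),v(t))\,dt+\int\langle\xi_p,x-y\rangle\,d\theta.\tag{1}
$$

*Proof.* Let $g:=A(y-x)+B(v-u)$. Since $R(x,u)=0$, we have $R(y,v)(t)=y(t)-x(t)-\int_0^tg(s)\,ds$. Since $dp((s,1])=-p(s)$ for a.e. $s$, Fubini's theorem gives

$$\int\langle R(y,v),dp\rangle=\int\langle y-x,dp\rangle+\int\langle g,p\rangle\,ds.$$

Substituting $dp=\dot p\,dt+\xi_p\,d\theta$ yields (1). □

Conditions (M) and (iv) make the right-hand side of (1) nonnegative. The next lemma gives the converse.

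**Lemma 3.3.** *Assume (A5), (Q3), and that every $\mathbf X(t)$ has nonempty interior. If the right-hand side of (1) is nonnegative for all $(y,v)\in\mathcal F$, then (M) and (iv) hold.*

*Proof. Step 1: cutoff.* Call a pair $(a,I)$ *good* if $a\in\mathbb Q^n$, $I$ is a relatively open subinterval of $[0,1]$ with rational endpoints, and $a\in\mathbf X(t)$ for all $t\in I$. Fix a good pair. By (T3) there are measurable functions $b_j$ on $I$ whose values form a dense subset of $\{b:(a,b)\in\Omega(t)\}$ for each $t\in I$. They are bounded, by (A5).

Let $\eta:[0,1]\to[0,1]$ be continuous and zero outside $I$. Then

$$(y,v):=(1-\eta)(x,u)+\eta\,(a,b_j)$$

belongs to $\mathcal F$, and $\Delta_t(y(t),v(t))\le\eta(t)\Delta_t(a,b_j(t))$ by convexity. Therefore

$$0\le\int_I\eta(t)\,\Delta_t(a,b_j(t))\,dt+\int_I\eta(t)\,\langle\xi_p(t),x(t)-a\rangle\,d\theta(t).$$

As $\eta$ is arbitrary, the finite signed measure $\Delta_t(a,b_j(t))\,dt+\langle\xi_p,x-a\rangle\,d\theta$ is nonnegative on $I$. Its two terms are mutually singular, so each of them is nonnegative.

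There are only countably many triples $(a,I,j)$. Hence there are a Lebesgue null set $Z$ and a $\theta$-null set $Z'$ such that

$$
\Delta_t(a,b)\ge0\ \text{ if }t\notin Z,\qquad\langle\xi_p(t),x(t)-a\rangle\ge0\ \text{ if }t\notin Z',\tag{2}
$$

whenever $(a,I)$ is good, $t\in I$ and $(a,b)\in\Omega(t)$. Here we used the density of the $b_j(t)$ and the continuity of $\Delta_t$.

*Step 2: if $a\in\mathbb Q^n\cap\operatorname{int}\mathbf X(t)$, then $(a,I)$ is good for some $I\ni t$.* Otherwise there are $t_k\to t$ with $a\notin\mathbf X(t_k)$. Choose unit vectors $e_k$ with $\langle e_k,y-a\rangle\le0$ for all $y\in\mathbf X(t_k)$, and pass to a subsequence with $e_k\to e$. For small $\delta>0$ we have $a+\delta e\in\mathbf X(t)$. By (Q3), this point is a limit of points $y_k\in\mathbf X(t_k)$. Then $\delta=\lim\langle e_k,y_k-a\rangle\le0$, a contradiction.

*Step 3: density.* Fix $t$ and $z\in\Omega(t)$. Take an open ball in $\mathbf X(t)$, and let $W$ be the set of points of $\Omega(t)$ whose first component lies in that ball. By (A5), $W$ is bounded. For $0<\varepsilon<1$, the subset $(1-\varepsilon)z+\varepsilon W$ of $\Omega(t)$ projects onto an open ball in $\mathbf X(t)$. It therefore contains a point $(a,b)$ with $a\in\mathbb Q^n\cap\operatorname{int}\mathbf X(t)$, and this point satisfies (2) by Step 2. Letting $\varepsilon\to0$ shows that (2) holds at $z$. This proves (M) and (iv). □

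### 3.3. The pointwise multipliers

It remains to translate (M) into (ii) and (iii), which is a finite-dimensional matter.

**Lemma 3.4.** *Conditions (ii) and (iii), with $\mu\ge0$, imply (M). Conversely, (M) and (Q2) imply (ii) and (iii) for some measurable $\mu\ge0$ and $\lambda$.*

*Proof.* Put $S_t:=K_t\times U_t$ and $z(t):=(x(t),u(t))$, and discard the null set where $z(t)\notin\Omega(t)$. For $\mu\ge0$ and $\lambda\in\mathbb R^l$, let

$$G_t^{\mu,\lambda}(a,b):=\Delta_t(a,b)+\mu f_t(a,b)+\langle\lambda,C_ta+D_tb-\zeta_t\rangle,$$

and consider the closed set

$$\Lambda(t):=\{(\mu,\lambda)\in[0,\infty)\times\mathbb R^l:\ G_t^{\mu,\lambda}\ge0\text{ on }S_t\}.$$

We have $G_t^{\mu,\lambda}(z(t))=\mu f_t(z(t))\le0$. Thus $(\mu,\lambda)\in\Lambda(t)$ if and only if $\mu f_t(z(t))=0$ and $z(t)$ minimizes $G_t^{\mu,\lambda}$ over $S_t$. All the terms of $G_t^{\mu,\lambda}$ are finite convex functions, so the subdifferential sum rule [12, Theorem 23.8] applies. It shows that these two properties are exactly (ii) and (iii) at time $t$. Since $G_t^{\mu,\lambda}\le\Delta_t$ on $\Omega(t)$, the first assertion follows.

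Conversely, (M), (Q2) and (T2) give $\Lambda(t)\neq\emptyset$ for a.e. $t$. By (T3), choose measurable selections $s_j$ of $t\mapsto S_t$ with dense values. Then $\Lambda(t)$ is described by the countably many inequalities $\mu\ge0$ and $G_t^{\mu,\lambda}(s_j(t))\ge0$. These are affine in $(\mu,\lambda)$ with coefficients measurable in $t$. So $\Lambda$ has a measurable graph, and (T3) provides a measurable selection. □

## 4. Proof of the Main Results

### 4.1. Proof of Theorem 2.1

Let $(x,u)$ have multipliers $(p,\mu,\lambda)$, and let $(y,v)$ be admissible. Since $R(y,v)=0$, identity (1) reads

$$J(y,v)-J(x,u)=\int\Delta_t(y(t),v(t))\,dt+\int\langle\xi_p,x-y\rangle\,d\theta.$$

The first integral is nonnegative by Lemma 3.4. The second is nonnegative by (iv), because $y(t)\in\mathbf X(t)$ for every $t$ by Lemma 3.1. □

### 4.2. Proof of Theorem 2.2

Let $(x,u)$ be a solution. For $w\in\mathcal C_n$ define

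$$V(w):=\inf\{J(y,v):\ (y,v)\in\mathcal F,\ R(y,v)=w\}.$$

The function $V$ is convex, and $V(0)=J(x,u)$ by Lemma 3.1.

We claim that $V$ is bounded above near $0$. Given $w$, let $a\in\mathcal C_n$ solve the linear equation

$$a(t)=w(t)+\int_0^tA_sa(s)\,ds.$$

Gronwall's inequality gives $\|a\|_\infty\le e^{\|A\|_\infty}\|w\|_\infty$. If $\|w\|_\infty\le re^{-\|A\|_\infty}$, then (Q1) yields

$$(\bar x+a,\bar u)\in\mathcal F\qquad\text{and}\qquad R(\bar x+a,\bar u)=w.\tag{3}$$

These pairs are uniformly bounded and $\ell$ is continuous, so the claim follows.

By (T1) and the Riesz representation theorem, there is a finite $\mathbb R^n$-valued Borel measure $\nu$ on $[0,1]$ with $V(w)\ge V(0)+\int\langle w,d\nu\rangle$ for all $w$. Set $p(t):=-\nu((t,1])$ for $t>0$ and $p(0):=-\nu([0,1])$. Then $p\in BV_n$, $dp=\nu$ and $p(1)=0$, which is (i). For every $(y,v)\in\mathcal F$,

$$J(y,v)\ge V(R(y,v))\ge J(x,u)+\int\langle R(y,v),dp\rangle.$$

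Hence both sides of (1) are nonnegative on $\mathcal F$.

By (Q1) and Lemma 3.1, every $\mathbf X(t)$ contains the ball of radius $r$ about $\bar x(t)$. Lemma 3.3 now gives (M) and (iv), and Lemma 3.4 gives (ii) and (iii). □

**Remark 4.1.** Condition (Q2) was used only to produce $\mu$ and $\lambda$. Under (A1)–(A5), (Q1) and (Q3) alone, every solution has a costate satisfying (i), (iv) and (M).

## 5. Discussion of the Main Results and Examples

### 5.1. The qualification conditions

The following proposition shows what (Q1)–(Q3) add to the hypotheses of [3].

**Proposition 5.1.** *Assume $C\equiv0$ and (H′).*

*(a) Condition (Q1) holds if $\bar x(0)=\chi_0$. In general, it holds if and only if $(\mathrm P_\chi)$ has an admissible process for every $\chi$ near $\chi_0$.*

*(b) Condition (Q2) holds if and only if $\zeta_t\in D_t(\operatorname{ri}U_t)$ for a.e. $t$.*

*(c) Condition (Q3) holds if $D\equiv0$, $\zeta\equiv0$, and $K$ and $U$ are lower semicontinuous.*

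*Proof.* (a) Since $f$ is uniformly continuous on compact sets, the process in (H′) satisfies the inclusion in (Q1) for some $r>0$. This settles the case $\bar x(0)=\chi_0$. Next, suppose that $(y,v)$ is admissible for the initial point $\chi_0+\delta(\chi_0-\bar x(0))$, where $\delta>0$. Then $\big((y,v)+\delta(\bar x,\bar u)\big)/(1+\delta)$ starts at $\chi_0$ and satisfies (Q1) with radius $\delta r/(1+\delta)$. For the converse, apply (3) to the process of (Q1) and the constant arc $w=\chi-\chi_0$.

(b) Necessity is clear. Suppose that $v\in\operatorname{ri}U_t$ and $D_tv=\zeta_t$. For small $\varepsilon>0$, the point $(\bar x(t),(1-\varepsilon)\bar u(t)+\varepsilon v)$ has the properties required in (Q2).

(c) Fix $t$. The limit argument of Lemma 3.1, applied to the process in (H′), gives $b\in U_t$ with $f_t(\bar x(t),b)<0$. By convexity, the points of $K_t\times U_t$ with $f_t<0$ are dense in $\Omega(t)$. If $t_k\to t$, each such point is a limit of points of $K_{t_k}\times U_{t_k}$, and these lie in $\Omega(t_k)$ for large $k$. Thus $\Omega$ is lower semicontinuous, and so is its projection $\mathbf X$. □

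Consequently, Theorem 2.2 yields [3, Theorem 2.2] whenever $\bar x(0)=\chi_0$, the equality constraint is absent, and $K$ and $U$ are lower semicontinuous (constant, for instance).

### 5.2. Examples

The three examples below prove Proposition 2.3. In each of them $n=l=1$, and $A$, $C$ and $\varphi$ vanish. Assumptions (A1)–(A4) and (H) are evident. The cost is linear, hence Lipschitz. The sets $K_t\times U_t$ are uniformly bounded, so (A5) and (A6) hold.

**Example 5.1** ((Q1) cannot be omitted). Let $m=1$, $B=D=0$, $\zeta=0$, and

$$\chi_0=1,\qquad\ell=u,\qquad f=x^2+u^2-1,\qquad K_t=[-2,2],\qquad U_t=[-1,1].$$

Hypothesis (H′) holds with $(\bar x,\bar u)=(0,0)$ and $r_0=2$. Condition (Q2) holds at the origin, and (Q3) holds because $\mathbf X\equiv[-1,1]$.

The dynamics force $x\equiv1$, and the mixed constraint then forces $u=0$. So $(1,0)$ is the solution. Since $\partial f_t(1,0)=\{(2,0)\}$ and $N_{U_t}(0)=\{0\}$, the second row of (iii) reads $0=1$. No multipliers exist.

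**Example 5.2** ((Q2) cannot be omitted). Let $m=2$, $B=0$, $D=(1\ \ 0)$, $\zeta=1$, and

$$\chi_0=0,\qquad\ell=u_2,\qquad f=-1,\qquad K_t=[-1,1],\qquad U_t=\{u:|u|\le1\}.$$

The only admissible process is $x\equiv0$, $u\equiv(1,0)$. It satisfies (H′) and (Q1) with $r_0=r=1$, and again $\mathbf X\equiv[-1,1]$.

The second row of (iii) requires $(-\lambda(t),0)\in(0,1)+[0,\infty)\times\{0\}$, which is impossible.

**Example 5.3** ((Q3) cannot be omitted). Let $m=1$, $B=1$, $D=0$, $\zeta=0$, and

$$\chi_0=0,\qquad\ell=-u,\qquad f=-1,\qquad U_t=[-2,2],\qquad K_t=\begin{cases}[-1,1],&t<1,\\ [-2,2],&t=1.\end{cases}$$

The graph of $K=\mathbf X$ is closed. The process $(0,0)$ satisfies (H′) and (Q1) with $r_0=r=1$, and (Q2) holds at the origin. By continuity, every admissible process has $J(y,v)=-y(1)\ge-1$. So $x(t)=t$, $u\equiv1$ is a solution.

The second row of (iii) gives $p=-1$ a.e. Together with (i), this forces $dp(\{1\})=1$. But $N_{\mathbf X(1)}(x(1))=\{0\}$, so (iv) fails.

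**Remark 5.1.** Each example corresponds to a step of the argument in [3].

1. In [3, Section 4.2], a process with slack of order $\varepsilon$ in the mixed constraint is shifted to start near $\chi_0$, and is said to remain feasible by uniform continuity. When $\bar x(0)\ne\chi_0$, the shift is also of order $\varepsilon$ and may exhaust the slack, as in Example 5.1.
2. In [3, Lemma 3.4], the normal cone to $\Omega(t)$ is split by a sum rule. Hypothesis (H) does not justify this, because it ignores the equality constraint. The splitting fails in Example 5.2.
3. In [3, Lemma 4.1], the Hamiltonian at a fixed interior state is said to be integrable in time. In Example 5.3 the state $3/2$ is interior to $\mathbf X(1)$ but infeasible for every $t<1$, where that Hamiltonian equals $-\infty$.

## 6. Conclusion

The optimality conditions of [3] express that $dp$ is a Lagrange multiplier for the integrated dynamics. Their sufficiency follows from identity (1) under (A1)–(A4) alone. Their necessity fails under the hypotheses stated in [3], but holds under (A1)–(A5) and (Q1)–(Q3). Each qualification condition has its own task: (Q1) produces the costate, (Q3) turns the integral inequality into a pointwise one, and (Q2) produces $\mu$ and $\lambda$.
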